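\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\EE{\mathbb E}
\def\CN{\mathcal{CN}}
\def\Gap{\mathrm{Gap}}
\def\Ent{\mathrm{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{High-SNR Capacity Approximations for Layered Relay Networks with Rate-Limited Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $K$ sources that reach a $K$-antenna destination over $D$ hops of i.i.d.\ Rayleigh fast fading, with $K$ single-antenna relays in each intermediate layer. Kolte and \"Ozg\"ur showed that when only the destination knows the fading, compress-and-forward comes within $K\log D+K$ of the cutset bound. When all nodes know the fading exactly, a gap independent of $D$ is achievable. We ask how much channel knowledge it takes to improve on $K\log D$.

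In this paper, the destination still knows the fading, and a helper who sees it in advance broadcasts an arbitrary description of it, using $(\beta+o(1))\log\mathrm{SNR}$ nats per hop and channel use. For $K\ge2$, fixed $D$ and $\beta$, and all sufficiently large SNR, we show that the gap equals $K\log\min\{D,1+1/\beta\}$ up to an additive constant depending only on $K$. In particular, no relaying strategy with a description of rate $o(\log\mathrm{SNR})$ improves on $K\log D$ by more than such a constant. For $K=1$, in contrast, a constant description rate keeps the gap bounded at every depth and SNR.
\end{abstract}

\section{Introduction}

Consider a message that travels through a chain of relays over fading links. A relay that knows its incoming channel can decode, so its noise goes no further. A relay that does not know the channel cannot tell noise from fading. It can pass both on and leave the task to a better informed destination, but the forwarded noise then takes up part of every later link.

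General compress-and-forward schemes pay for this with a gap to the cutset bound that is linear in the number of nodes \cite{ADT,LKEC}. Kolte and \"Ozg\"ur \cite{KO}, and later Kolte, \"Ozg\"ur and El Gamal \cite{KOE}, showed that coarse quantization does much better in a Rayleigh fading network with $D$ hops and $K$ nodes per layer. Their gap is $K\log D+K$, and only the destination needs channel state information. For the same network, the computation alignment scheme of Niesen, Nazer and Whiting \cite{NNW} has a gap of $7K^3+5K\log_2K$ bits at every depth, but it assumes that all nodes know all channels.

These results lie at two extremes, with no channel knowledge at the relays and with an unlimited amount. This paper determines the high-SNR gap in between. A helper observes the whole fading process in advance and sends all nodes any message about it, at a rate of $B$ nats per hop and channel use. (Rate-limited helpers for additive noise are studied in \cite{LM}.) The message may contain quantized channel gains, parity checks across time, or functions of many hops at once. Let $P$ denote the SNR. We show that if $K\ge2$, $D$ is fixed and $B/\log P\to\beta$, then for large $P$ the gap is
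\[
K\log\min\{D,\,1+1/\beta\}
\]
up to a constant depending only on $K$. The depth in the bound of \cite{KO} is thus replaced by the number of hops over which the helper spends $\log P$ nats, and no further improvement is possible.

It may seem evident that $o(\log P)$ nats are useless, since they cannot specify a channel gain to the accuracy of the noise. This reasoning is incorrect. We show in Section~\ref{sec:line} that for $K=1$ a constant number of nats removes the $\log D$ term altogether. The obstruction for $K\ge2$ is geometric. Each relay observes the projection of its channel vector onto the transmitted vector. The helper does not know the direction of projection, and a short description cannot give most projections a structure that is visible at the noise level.

Earlier converses address different situations. Wu and \"Ozg\"ur \cite{WO}, using an argument of Courtade and \"Ozg\"ur \cite{CO}, proved a linear gap for networks made of many copies of a relay channel. Polyanskiy and Wu \cite{PW} proved that information dissipates along a chain whose relays have a fixed blocklength. Here the width is fixed and the blocklength is unrestricted. Our converse uses Courtade's strong entropy power inequality \cite{Cou}, a multiscale version of the density-restoring partition from communication complexity \cite{GLMWZ,GPW}, and a second-moment estimate in the manner of Kaufman's proof of Marstrand's projection theorem \cite{Kau}. Our achievability scheme builds on the matching of cyclically shifted singular values due to Jeon, Chung and Jafar \cite{JCJ} (see also \cite{JWG}). We apply it at two resolutions, so that an accurate description is needed only once in many hops.

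\section{Model and Preliminaries}

\subsection{Model}

The network is that of \cite{KO}. Layer $0$ consists of $K$ sources with independent messages, jointly denoted by $W$. Layers $1,\dots,D-1$ contain $K$ relays each, and layer $D$ is a destination with $K$ antennas. Hop $i$ is the channel
\[
Y_i[t]=H_i[t]X_{i-1}[t]+Z_i[t],\qquad 1\le i\le D,\quad 1\le t\le n,
\]
where all entries of the $K\times K$ matrices $H_i[t]$ and of the vectors $Z_i[t]$ are i.i.d.\ $\CN(0,1)$. We drop $t$ to denote a whole block, and write $H=(H_1,\dots,H_D)$. Each transmitting node has expected average power at most $P$.

The helper maps $H$, possibly at random, to a message $T$ with at most $e^{nDB}$ values. The pair $F=(T,H)$ is independent of the messages and the noise. Every node receives $T$ before transmission begins. A source's signal depends on its message and $T$, and a relay's signal depends on its past observations and $T$. The destination decodes from $(Y_D,F)$. We say that the hops are \emph{described separately} if $T=(T_1,\dots,T_D)$, where $T_i$ is a function of $H_i$ with at most $e^{nB}$ values.

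In our constructions each layer receives a full block before transmitting. Pipelining over many blocks makes the relays causal with no loss of rate.

\subsection{Preliminaries}

Logarithms are natural, $h$ is differential entropy and $\Ent$ is discrete entropy. The letter $c$ denotes constants that depend only on $K$ and may change from line to line. Let $C_{sum}$ be the sum-capacity, and put
\[
C(K,K)=\EE\log\det\big(I+PH_1[1]H_1[1]^\dagger\big),\qquad \Gap=C(K,K)-C_{sum}.
\]
Here $C(K,K)$ is the cutset bound in the absence of a helper, and $|C(K,K)-K\log P|\le c$ for $P\ge1$. Since the helper can be ignored, \cite[Theorem~1]{KO} (also \cite[Corollary~1]{KOE}) gives
\begin{equation}\label{eq:KO}
\Gap\le K\log D+K .
\end{equation}

Next, let $Y=\tilde Y+Z'$ in $\mathbb C^m$, where $Z'\sim\CN(0,I/2)$ is independent of $\tilde Y$, and let $\tilde Y\to Y\to V$ be a Markov chain. Courtade's inequality \cite[Theorem~2]{Cou} states that
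\[
e^{(h(Y)-I(\tilde Y;V))/m}\ge e^{(h(\tilde Y)-I(Y;V))/m}+\pi e/2 .
\]
Suppose that all terms are finite, and let $a=I(Y;V|\tilde Y)$ and $z=(a+h(Y)-h(\tilde Y))/m$. The inequality then reads $e^{(h(Y|V)+a)/m}(1-e^{-z})\ge\pi e/2$. For every $q>0$ we have $1-e^{-z}\le z\le e^{qz-1}/q$, and therefore
\begin{equation}\label{eq:epi}
h(Y|V)\ge m\log(\pi eq)-(q+1)I(Y;V|\tilde Y)-q\big(h(Y)-h(\tilde Y)\big).
\end{equation}

\section{Line Network}\label{sec:line}

We begin with $K=1$, where a short description is enough. In logarithmic coordinates the fading is additive. A relay can therefore correct the noise from a syndrome of the fading, as in K\"orner--Marton coding \cite{KM}, without learning either the fading or the message.

\begin{proposition}\label{prop:line}
For $K=1$ there are absolute constants $B_0$ and $c$ such that $\Gap\le c$ for all $P$, all $D$ and all $B\ge B_0$, even if the hops are described separately.
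\end{proposition}

\begin{proof}
Since $C(1,1)\le\log(1+P)$, we may assume $P\ge1$. Choose a prime $p\in[\sqrt P,2\sqrt P]$. For $y\ne0$, define $\langle y\rangle\in\mathbb F_p^2$ by rounding the real and imaginary parts of $\frac p{2\pi}\log y$ and reducing modulo $p$. All nodes use the constellation of points $e^{2\pi(a+\mathrm ib)/p}$, where $b\in\{0,\dots,p-1\}$ and $a$ runs over the $p$ largest integers with $e^{2\pi a/p}\le\sqrt P$. These points have modulus between $e^{-2\pi}\sqrt P$ and $\sqrt P$, and $\langle\cdot\rangle$ maps them bijectively onto $\mathbb F_p^2$.

In one channel use, write $Y=HX(1+w)$ with $w=Z/(HX)$, and
\[
\langle Y\rangle=\langle X\rangle+\langle H\rangle+E .
\]
Represent the coordinates of $E$ by integers of modulus at most $p/2$. Each has modulus at most $2+p|w|\le2+2e^{2\pi}|Z/H|$. Indeed, this is trivial if $|w|>1/2$, and otherwise $|\log(1+w)|\le2|w|$. By the law of large numbers, the errors in a block lie, with probability tending to one, in
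\[
\mathcal E=\Big\{E\in\mathbb F_p^{2n}:\ \sum_j\log(1+|E_j|)\le cn\Big\}.
\]
We have $|\mathcal E|\le e^{2cn}\big(\sum_{z\in\mathbb Z}(1+|z|)^{-2}\big)^{2n}\le e^{c_1n}$ for an absolute constant $c_1$. A union bound over pairs shows that some matrix $M$ over $\mathbb F_p$ with $\lceil2c_1n/\log p\rceil$ rows is injective on $\mathcal E$.

The source uses the blocks with $M\langle X_0\rangle=0$. The helper announces $M\langle H_i\rangle$ for each hop, at a rate tending to $2c_1$. Suppose that $\langle X_{i-1}\rangle=\langle X_0\rangle+\sum_{j<i}\langle H_j\rangle$. Node $i$ computes $ME=M\langle Y_i\rangle-\sum_{j\le i}M\langle H_j\rangle$, recovers $E$, and sets $\langle X_i\rangle=\langle Y_i\rangle-E$. This continues the induction. The destination finally subtracts $\sum_j\langle H_j\rangle$. As $n\to\infty$, the rate is at least $2\log p-2c_1\ge\log P-2c_1$.
\end{proof}

\section{Layered Network with Multiple Relays}

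With two or more relays per layer, the description rate has to grow with the SNR.

\begin{theorem}\label{thm:main}
For each $K\ge2$ there is a constant $c_K$ with the following property. Fix $D\ge1$ and $\beta\in[0,\infty)$, and let $B=B(P)$ satisfy $B/\log P\to\beta$. Then for all sufficiently large $P$,
\[
\Big|\,\Gap-K\log\min\{D,\,1+1/\beta\}\,\Big|\le c_K ,
\]
where $1/0=\infty$.
\end{theorem}

Thus any $\beta>0$ gives a high-SNR gap that is bounded in $D$. For small $\beta$ this is possible only because the helper can describe several hops jointly.

\begin{theorem}\label{thm:sep}
In the setting of Theorem~\ref{thm:main}, suppose that the hops are described separately and $\beta<K-1$. Then for all sufficiently large $P$,
\[
\Gap\ge K\Big(1-\frac{\beta}{K-1}\Big)\log D-c_K .
\]
\end{theorem}

Section~\ref{sec:upper} bounds the rate of an arbitrary code, and Section~\ref{sec:ach} constructs a matching scheme. The two are combined in Section~\ref{sec:proof}.

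\subsection{Upper bound}\label{sec:upper}

Fix a code of blocklength $n$, assume $P\ge3$, and let $R_0=\frac1nI(W;Y_D|F)$. Given $F$, the blocks $W,X_0,Y_1,X_1,\dots,Y_D$ form a Markov chain.

We bound output entropies using the probability density $\psi(y)=P/(\pi(P+|y|^2)^2)$ on $\mathbb C$. An output $y=g^{\mathsf T}x+z$ satisfies $1+|y|^2/P\le(1+2\|g\|^2)(1+\|x\|^2/P)(1+2|z|^2)$. However the inputs depend on the fading, Jensen's inequality therefore gives a constant $c_0=c_0(K)$ with
\begin{equation}\label{eq:psi}
I(X_{i-1};Y_i|F)\le\EE\sum_{k,t}\log\frac1{\pi e\,\psi(Y_{i,k}[t])}\le n(K\log P+c_0).
\end{equation}
Our aim is a lower bound on $\Delta=K\log P+c_0-R_0\ge0$. For $i+\ell\le D$ define
\begin{align*}
u(i,\ell)&=\tfrac1nI(X_{i-1};Y_{i+\ell}|F)-R_0 &&(\ell\ge0),\\
a(i,\ell)&=\tfrac1nI(Y_i;Y_{i+\ell}|X_{i-1},F) &&(\ell\ge1),\\
b(i,\ell)&=\tfrac1nI\big(T;H_i\,\big|\,(H_j)_{j\le i+\ell,\,j\ne i}\big) &&(\ell\ge1).
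\end{align*}
Here $a(i,\ell)$ measures how much of the noise of hop $i$ survives $\ell$ further hops, and $u(i,\ell)$ does the same for the noise of the earlier hops. The Markov property and \eqref{eq:psi} give
\begin{equation}\label{eq:chain}
0\le u(i,\ell)\le\Delta,\qquad u(i,\ell)+a(i,\ell)=\tfrac1nI(Y_i;Y_{i+\ell}|F)-R_0\le u(i+1,\ell-1).
\end{equation}

Lemma~\ref{lem:hop} shows that a hop with little side information must either lose rate or forward noise. Lemma~\ref{lem:sum} adds up this effect over the network. Below, $o(1)$ denotes a term that vanishes as $n,P\to\infty$, uniformly over codes with $\Delta$ below any given constant, while $D$, $\varepsilon$ and the numbers $q_l$ stay fixed.

\begin{lemma}\label{lem:hop}
Let $K\ge2$ and $0<\varepsilon\le1/2$, and put
\[
\theta(i,\ell)=\frac{b(i,\ell)}{(K-1-\varepsilon)(1-\varepsilon)\log P}.
\]
For integers $D-i\ge\ell_1\ge\dots\ge\ell_L\ge1$ and reals $q_1\ge\dots\ge q_L\ge q_{L+1}=1$,
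\[
u(i,\ell_1)\le\Delta-K\log\frac{q_1}2+K\sum_{l=1}^L\Big[\theta(i,\ell_l)\log\frac{2q_l}{q_{l+1}}+3q_l\,a(i,\ell_l)\Big]+o(1).
\]
\end{lemma}

\begin{proof}
We first identify outputs whose distribution remains smooth at the noise level in spite of the helper. We then apply \eqref{eq:epi} to them, at each distance $\ell_l$ in turn.

\smallskip\noindent\emph{Step 1: a partition.}
Let $\alpha=1+\varepsilon$ and $r_*=\lfloor\log_4P\rfloor$. For $r\in\{0,\dots,r_*\}^n$, a \emph{box of resolution $r$} is a product of $n$ half-open dyadic cubes in $\mathbb C^K=\mathbb R^{2K}$ with sides $2^{-r_t}$. Its volume is $4^{-K|r|}$, where $|r|=\sum_tr_t$.

\begin{claim}\label{cl:part}
Let $\mu$ be a distribution with a density on a box of resolution $0$. Up to a $\mu$-null set, this box has a finite partition into parts $A$, each contained in a box of some resolution $r(A)$, such that
\begin{equation}\label{eq:frost}
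\mu(Q|A)\le4^{-\alpha(|r'|-|r(A)|)}
\end{equation}
for every box $Q$ of resolution $r'\ge r(A)$ (coordinatewise), and
\begin{equation}\label{eq:res}
(K-\alpha)(\log4)\,\EE|r(A)|\le1-h(\mu).
\end{equation}
\end{claim}

To see this, let $\mathcal R$ be the set not yet assigned to a part. While $\mu(\mathcal R)>0$, choose a box $Q$, of any resolution $r$, that maximizes $4^{\alpha|r|}\mu(\mathcal R\cap Q)$. Make $A=\mathcal R\cap Q$ the next part, with $r(A)=r$. No box is chosen twice, so the procedure ends. Maximality gives \eqref{eq:frost}.

Comparison with the whole box gives $4^{\alpha|r(A_j)|}\mu(A_j)\ge\sum_{l\ge j}\mu(A_l)$ for the $j$th part. Hence
\[
\Ent(A)\le\alpha(\log4)\EE|r(A)|+\int_0^1\log\frac1z\,dz .
\]
The integral equals $1$. Since $h(\mu)\le\Ent(A)-K(\log4)\EE|r(A)|$, we obtain \eqref{eq:res}. This proves Claim~\ref{cl:part}.

\smallskip\noindent\emph{Step 2: good time slots.}
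Write $X=X_{i-1}$, $Y=Y_i$, $V_\ell=Y_{i+\ell}$ and $F_\ell=(T,(H_j)_{j\le i+\ell,\,j\ne i})$. We will use repeatedly that
\begin{equation}\label{eq:down}
V_\ell\text{ is a function of }Y,\ F_\ell\text{ and the noise of later hops.}
\end{equation}
The entries of $Y$ are indexed by pairs $(k,t)$. Fix $\ell$, a receiving node $k$, and a random set $S$ of such pairs that is a function of $F$. Let $g_t\in\mathbb C^K$ be row $k$ of $H_i[t]$, let $g=(g_1,\dots,g_n)$, and let $\Xi$ consist of $F_\ell$, $S$ and the other rows of $H_i$. Then $I(g;\Xi)\le nb(i,\ell)+nK\log2$.

The unit cubes containing the $g_t$ have total entropy at most $cn$. Given these cubes and $\Xi$, the differential entropy of $g$ is therefore at least $-n(b(i,\ell)+c)$. Apply Claim~\ref{cl:part} to this conditional distribution. Let $A$ record the unit cubes and the part containing $g$, and let $r=r(A)$. Put $\rho_t=P4^{-r_t}\ge1$, and call $t$ \emph{good} if $\rho_t\ge P^\varepsilon$. A slot that is not good has $r_t\log4>(1-\varepsilon)\log P$, so \eqref{eq:res} gives
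\begin{equation}\label{eq:bad}
\EE\,\#\{t\text{ not good}\}\le n\big(\theta(i,\ell)+o(1)\big).
\end{equation}
Let $G$ be the set of good $t$ with $(k,t)\notin S$, and let $Y_G$ be the outputs of node $k$ in these slots.

We now split the noise of node $k$ into three parts. Let $1/\tau_t$ be four times the supremum of the squared norm over the unit cube containing $g_t$. Then $\tau_t\le1$, $\tau_t\|g_t\|^2\le1/4$ and $\EE\log(1/\tau_t)\le c$. Take $\xi_t\sim\CN(0,I_K)$ and $\zeta_t,\zeta_t'\sim\CN(0,1)$, independent of each other and of $F$, $W$ and the other noises. Without changing the joint law of the network, we can realize the noise of node $k$ as
\[
\sqrt{\tau_t}\,g_t^{\mathsf T}\xi_t+\sqrt{v_t}\,\zeta_t+Z'_t,\qquad
Z'_t=\frac{1_{t\in G}}{\sqrt2}\,\zeta'_t,\qquad
v_t=1-\tfrac121_{t\in G}-\tau_t\|g_t\|^2\in[\tfrac14,1].
\]
The node then observes $\tilde Y+Z'$, where
\[
\tilde X_t=X[t]+\sqrt{\tau_t}\,\xi_t,\qquad \tilde Y_t=g_t^{\mathsf T}\tilde X_t+\sqrt{v_t}\,\zeta_t .
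\]
Let $U$ consist of $\Xi$, $A$, $X$, $\xi$ and all entries of $Y$ other than $Y_G$.

\smallskip\noindent\emph{Step 3: smoothness.}

\begin{claim}\label{cl:smooth}
$h(Y_G|U)-h(\tilde Y_G|U)\le n\,o(1)$.
\end{claim}

The input $X$ and the outputs of the other nodes are functions of $\Xi$ and of variables independent of $F$. Given $(\Xi,A)$, they and $\xi$ are thus jointly independent of $g$, and they affect the law of $(\tilde Y,Z')$ only through $\tilde X$. Since $Z'$ vanishes outside $G$, the chain rule shows that the difference in the claim equals
\begin{equation}\label{eq:diff}
h(\tilde Y+Z'|\tilde X,\Xi,A)-h(\tilde Y|\tilde X,\Xi,A).
\end{equation}

Condition on $(\Xi,A)$, and let $\phi_v$ be the $\CN(0,v)$ density. The density of $\tilde Y$ given $\tilde X=x$ is
\[
f(y|x)=\EE_g\prod_t\phi_{v_t}(y_t-g_t^{\mathsf T}x_t).
\]
Put $s=\log P$. For $J\subseteq G$, define $f_J$ by replacing $\phi_{v_t}$ with $\phi_{v_t}-\phi_s$ for $t\in J$, and with $\phi_s$ for $t\in G\setminus J$. Then $\bar f=f_\emptyset$ is a probability density in $y$. As $\phi_{v_t}\le4s\phi_s$, we have
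\begin{equation}\label{eq:expand}
f=\sum_{J\subseteq G}f_J,\qquad |f_J|\le(4s)^{|J|}\bar f .
\end{equation}
We will show that the terms with large $J$ are negligible, so that $f$ is close to $\bar f$.

Let $\gamma$ be the $\CN(0,PI_{Kn})$ density. Let $g'$ be a conditionally independent copy of $g$, with corresponding variances $v_t'$, and put $w_t=P\|g_t-g'_t\|^2$. For $x_t\sim\CN(0,PI_K)$ and any $v,v'>0$,
\[
\EE_{x_t}\int\phi_v(y-g_t^{\mathsf T}x_t)\,\phi_{v'}(y-g_t'^{\mathsf T}x_t)\,dy=\frac1{\pi(v+v'+w_t)} .
\]
It follows that $\iint\gamma f_J^2\,dx\,dy=\EE_{g,g'}\prod_t\chi_t$, where $0\le\chi_t\le(1+w_t)^{-1}$ for $t\notin J$, and
\[
0\le\chi_t=\frac2\pi\int_{v_t}^s\int_{v'_t}^s\frac{dv'\,dv}{(v+v'+w_t)^3}\le\frac{6s^2}{(1+w_t)^3}\qquad\text{for }t\in J .
\]

Fix $g'$. Let $d_t$ be the largest integer in $[0,r_*-r_t]$ such that all real coordinates of $g_t-g'_t$ have modulus at most $2^{-r_t-d_t}$. Then $1+w_t\ge\rho_t4^{-d_t-1}$. The values of $g$ that give a specified vector $d$ lie in at most $9^{Kn}$ boxes of resolution $r+d$. By \eqref{eq:frost}, their probability is at most $\prod_t9^K4^{-\alpha d_t}$. The resulting sum over $d$ factors over $t$. Since $1<\alpha\le3/2$ and $4^{r_*-r_t}\le\rho_t$,
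\[
\sum_{d=0}^{r_*-r_t}4^{-\alpha d}\,\frac{4^{d+1}}{\rho_t}\le\frac{c_\varepsilon}{\rho_t},\qquad
\sum_{d=0}^{r_*-r_t}4^{-\alpha d}\Big(\frac{4^{d+1}}{\rho_t}\Big)^3\le\frac{c}{\rho_t^{1+\varepsilon}},
\]
where $c_\varepsilon$ denotes constants depending only on $K$ and $\varepsilon$. Good slots have $\rho_t^\varepsilon\ge P^{\varepsilon^2}$. Put $\lambda=P^{\varepsilon^2}/s^2$, which exceeds $1$ for large $P$. We obtain $\iint\gamma f_J^2\le c_\varepsilon^n\lambda^{-|J|}\prod_t\rho_t^{-1}$, and hence
\begin{equation}\label{eq:Psi}
\iint\gamma\,\Psi\,dx\,dy\le(2c_\varepsilon)^n\prod_t\rho_t^{-1},\qquad\text{where }\Psi=\sum_{J\subseteq G}\lambda^{|J|}f_J^2 .
\end{equation}

Next we pass from $\gamma$ to the actual density $p$ of $\tilde X$ given $(\Xi,A)$. From here on, expectations also average over $(\Xi,A)$. Let $X^*$ be formed like $\tilde X$, but with a fresh copy of $\xi$. Then
\begin{align*}
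nR_0&\le I(X;Y|F)\le I(X;X^*|F)+I(X;Y|X^*,F)\\
&\le h(\tilde X|F)-K\sum_t\EE\log(\pi e\tau_t)+\sum_t\EE\log\det\big(I+\tau_tH_i[t]H_i[t]^\dagger\big)\\
&\le h(\tilde X|\Xi,A)+cn .
\end{align*}
Together with $\EE\|\tilde X\|^2\le nK(P+1)$, this gives $\EE\log(p/\gamma)\le n(\Delta+c)$. Also, given $(\tilde X,\Xi,A)$, the variance of $\tilde Y_t$ is at most $1+2K4^{-r_t}\|\tilde X_t\|^2\le\rho_t(1+2K\|\tilde X_t\|^2/P)$. Hence $-\EE\log f\le\sum_t\EE\log\rho_t+cn$, where all functions are evaluated at $(\tilde X,\tilde Y)$. We bound the first term on the right below by Jensen's inequality and \eqref{eq:Psi}, and find
\begin{equation}\label{eq:ratio}
\EE\log\frac\Psi{f^2}=\EE\log\frac{\gamma\Psi}{pf}+\EE\log\frac p\gamma-\EE\log f\le n(\Delta+c_\varepsilon).
\end{equation}

Define $j=\log(2^{n+2}\Psi/f^2)/\log\lambda$ pointwise. By the Cauchy--Schwarz inequality, $f^2\le2^n\Psi$, so $j>0$. The same inequality gives $\sum_{|J|>j}|f_J|\le(2^n\lambda^{-j}\Psi)^{1/2}=f/2$. Thus \eqref{eq:expand} yields
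\[
f\le2\bar f\sum_{|J|\le j}(4s)^{|J|}\le2\bar f\,(4s^2)^j\sum_{J\subseteq G}s^{-|J|}\le2\bar f\,(4s^2)^je^{n/s}.
\]
Taking logarithms and using \eqref{eq:ratio},
\begin{equation}\label{eq:KL}
\EE\log\frac f{\bar f}\le\log2+\frac ns+n(\Delta+c_\varepsilon)\frac{\log(4s^2)}{\log\lambda}=n\,o(1).
\end{equation}

Finally, $\log\bar f(y|x)+\|y_G\|^2/s$ is convex in $y_G$, since it is the logarithm of a mixture of exponentials of affine functions. Jensen's inequality over $Z'$ gives
\[
h(\tilde Y+Z'|\tilde X,\Xi,A)\le-\EE\log\bar f(\tilde Y+Z'|\tilde X)\le-\EE\log\bar f(\tilde Y|\tilde X)+\frac n{2s}.
\]
With \eqref{eq:KL}, this bounds \eqref{eq:diff} by $n\,o(1)$ and proves Claim~\ref{cl:smooth}.

\smallskip\noindent\emph{Step 4: removing the good outputs.}
Given $U$, the vector $Z'_G$ is $\CN(0,I/2)$ and independent of $(\tilde Y_G,g)$. By \eqref{eq:down}, $\tilde Y_G\to Y_G\to V_\ell$ is a Markov chain given $U$, and
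\[
I(Y_G;V_\ell|\tilde Y_G,U)\le I(Y_G;V_\ell|\tilde Y_G,U,g)\le I(Y;V_\ell|X,F_\ell,H_i)=n\,a(i,\ell).
\]
The equality holds because the law of $(X,Y,V_\ell)$ given $F$ depends only on $(F_\ell,H_i)$. Apply \eqref{eq:epi} for each value of $U$ with $G\neq\emptyset$. Its terms are finite because of the power constraints and the Gaussian noise in $\tilde Y$ and $V_\ell$. Averaging and using Claim~\ref{cl:smooth},
\begin{equation}\label{eq:lowent}
h(Y_G|V_\ell,U)\ge\EE|G|\log(\pi eq)-(q+1)n\,a(i,\ell)-n\,o(1).
\end{equation}

For random index sets $S$ that are functions of $F$, define
\[
\Phi_\ell(S)=I(Y;V_\ell|Y_S,S,F_\ell),\qquad\Lambda(S)=\EE\sum_{(k,t)\in S}\log\frac1{\pi e\,\psi(Y_{i,k}[t])}.
\]
If $M$ is any function of $F$, then \eqref{eq:down} and the chain rule give
\begin{equation}\label{eq:drop}
\Phi_\ell(S)=I(Y;V_\ell|Y_S,S,M,F_\ell)+I(M;V_\ell|Y_S,S,F_\ell).
\end{equation}
In particular, conditioning on $M$ cannot increase $\Phi_\ell$. Together with data processing, this shows that
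\begin{equation}\label{eq:mono}
I(X;V_\ell|F)\le\Phi_\ell(\emptyset),\qquad\Phi_\ell(S)\le I(Y;V_{\ell'}|Y_S,S,F_\ell)\le\Phi_{\ell'}(S)\quad(1\le\ell'\le\ell).
\end{equation}

Let $S'=S\cup(\{k\}\times G)$. Using \eqref{eq:drop} to insert $G$, then the chain rule, and then \eqref{eq:drop} again,
\begin{align}
\Phi_\ell(S)&\le\Ent(G|S)+I(Y_G;V_\ell|Y_S,S,G,F_\ell)+\Phi_\ell(S')\nonumber\\
&\le\Ent(G|S)+\Lambda(S'\setminus S)-\EE|G|\log q+(q+1)n\,a(i,\ell)+\Phi_\ell(S')+n\,o(1).\label{eq:peel}
\end{align}
The second line bounds the entropy of $Y_G$ by means of $\psi$. It bounds the entropy given $V_\ell$ by \eqref{eq:lowent}, since $U$ determines $(Y_S,S,G,F_\ell)$.

Start from $S_0=\emptyset$. For $l=1,\dots,L$, obtain $S_l$ from $S_{l-1}$ by applying \eqref{eq:peel} with $(\ell_l,q_l)$ to $k=1,\dots,K$ in turn. Inequality \eqref{eq:mono} lets us pass from one round to the next. The terms $\Ent(G|S)$ in round $l$ total at most $\EE|S_{l-1}^c|\log2$. By \eqref{eq:bad}, $\EE|S_l^c|\le nK(\theta(i,\ell_l)+o(1))$. For the entries that remain at the end, $h(Y_{S_L^c}|Y_{S_L},X,F)=\EE|S_L^c|\log\pi e$, so
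\[
\Phi_{\ell_L}(S_L)\le\Lambda(S_L^c)+I(Y_{S_L^c};V_{\ell_L}|Y_{S_L},X,F)\le\Lambda(S_L^c)+n\,a(i,\ell_L).
\]
The $\Lambda$ terms total at most $n(K\log P+c_0)$ by \eqref{eq:psi}. Summation by parts gives
\[
\sum_l\EE|S_l\setminus S_{l-1}|\log q_l=nK\log q_1-\sum_l\EE|S_l^c|\log\frac{q_l}{q_{l+1}} .
\]
Adding these estimates, and using $|S_0^c|=nK$ and $K(q_l+1)+1\le3Kq_l$, proves the lemma.
\end{proof}

\paragraph*{Remark} The exponent $\alpha$ must be less than $K$ for \eqref{eq:res} to be useful, and greater than $1$ for \eqref{eq:Psi}. This is where $K\ge2$ is needed, in agreement with Proposition~\ref{prop:line}.

\begin{lemma}\label{lem:sum}
Let $K\ge2$, fix $D$, and let $B/\log P\to\beta$. For codes with $\Delta$ below any given constant, and for all sufficiently large $n$ and $P$,
\[
\Delta\ge K\log\min\{D,1+1/\beta\}-c .
\]
If the hops are described separately and $\beta<K-1$, then also $\Delta\ge K\big(1-\frac\beta{K-1}\big)\log D-c$.
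\end{lemma}

\begin{proof}
Let $\bar u(\ell)=\frac1D\sum_{i=1}^{D-\ell}u(i,\ell)$, define $\bar a(\ell)$ in the same way, and put $N_j=\bar u(2^j)\in[0,\Delta]$. By \eqref{eq:chain}, $\bar a(\ell)\le\bar u(\ell-1)-\bar u(\ell)$. By data processing, $\bar a$ is nonincreasing. Summing over $2^{j-1}<\ell\le2^j$ gives
\begin{equation}\label{eq:abar}
\bar a(2^j)\le2^{1-j}N_{j-1}.
\end{equation}
Moreover, $nb(i,\ell)\le\sum_{j=i}^{i+\ell}I(T;H_j|H_1,\dots,H_{j-1})$ and $I(T;H)\le nDB$, so
\begin{equation}\label{eq:bbar}
\sum_{i=1}^{D-\ell}b(i,\ell)\le(\ell+1)DB .
\end{equation}

Let $J_*$ be the largest integer with $2^{J_*}\le\min\{D/2,1/\beta\}$. If $J_*<0$, the first assertion follows from $\Delta\ge0$. Otherwise, we claim that with $\eta=K\log2$ and $\Delta'=\Delta+c$,
\begin{equation}\label{eq:rec}
N_J\le\Delta'-\eta J+\frac14\sum_{j=1}^J2^{j-J}N_{j-1},\qquad0\le J\le J_* .
\end{equation}
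If $2^J<48K$, this follows from $N_J\le\Delta$. Otherwise, apply Lemma~\ref{lem:hop} with $\varepsilon=1/2$ and the pairs
\[
(\ell,q)=\Big(2^j,\ \frac{2^{2j-J}}{48K}\Big),\qquad j=J,J-1,\dots,
\]
for as long as $q\ge1$. Every ratio $q_l/q_{l+1}$ is at most $4$.

Average the result over $1\le i\le D-2^J$, which is at least $D/2$ values. The left side averages to at least $N_J$. By \eqref{eq:abar}, the term $3Kq\,a(i,2^j)$ averages to at most $\frac142^{j-J}N_{j-1}$. By \eqref{eq:bbar}, $\theta(i,2^j)$ averages to at most $2^{j+4}B/\log P$, and these bounds sum over $j\le J$ to at most $32+o(1)$. This proves \eqref{eq:rec}.

We now show by induction that $N_J\le M_J$, where $M_J=2\Delta'-2\eta(J-2)$. The case $J=0$ is clear, and $M_j\ge0$ for all $j\le0$. For $J\ge1$, \eqref{eq:rec} and the induction hypothesis give
\[
N_J\le\Delta'-\eta J+\frac14\sum_{d\ge0}2^{-d}M_{J-1-d}=\Delta'-\eta J+\frac{M_J}2+2\eta=M_J .
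\]
Since $N_{J_*}\ge0$, we conclude that $\Delta'\ge\eta(J_*-2)$. As $2^{J_*}\ge\frac14\min\{D,1+1/\beta\}$, the first assertion follows.

With separate descriptions, the pairs $(T_j,H_j)$ are independent, so $b(i,\ell)\le B$ for all $\ell$. Choose $\varepsilon$ so small that $\theta_0=\beta/((K-1-\varepsilon)(1-\varepsilon))$ is less than $1$ and $(\theta_0-\frac\beta{K-1})\log D\le1$. Apply Lemma~\ref{lem:hop} with the single pair $(2^J,2^J/(48K))$. The same averaging gives \eqref{eq:rec} with $\eta=K(1-\theta_0)\log2$ whenever $2^J\le D/2$, with $c$ independent of $\varepsilon$. The same induction gives the second assertion, which is trivial for $D=1$.
\end{proof}

\subsection{Achievability}\label{sec:ach}

The relays amplify and forward, but they reorder the time slots so that the product of many channel matrices is nearly a multiple of the identity. A coarse matching, which costs $o(\log P)$ nats, keeps products of $m$ matrices well conditioned. Only these products are then described accurately.

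\begin{lemma}\label{lem:ach}
Fix $m\ge1$ and consider $L=2Km$ consecutive hops. For large $P$, a helper rate of $\frac1m(2K^2+K+o(1))\log P$ per hop allows each node $k$ of the first layer to send an independent message to node $k$ of the last layer at rate $\log(P/m)-c$. The receiving nodes use only their own observations and $T$.
\end{lemma}

\begin{proof}
In this proof the implied constants in $O(\cdot)$ may depend on $K$ and $m$, while $c$ still depends only on $K$. We write $\|M\|$ for the operator norm and $\kappa(M)=\|M\|\|M^{-1}\|$.

We use the following \emph{matching} operation. Suppose that the terms of two independent i.i.d.\ sequences carry labels with the same distribution on a finite set. Pair the $j$th occurrence of each label in one sequence with its $j$th occurrence in the other. For infinite sequences the pairs are i.i.d., and the two members of a pair have their original distributions and are independent given the label. By the law of large numbers, truncating to $n$ terms loses an arbitrarily small fraction of the pairs as $n\to\infty$. Any node that knows the labels can perform the matching.

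Call a random matrix \emph{invariant} if its law is unchanged by left and right multiplication by unitary matrices. Using its randomness, the helper can write such a matrix as $U\Sigma V^\dagger$ with independent factors, where $U$ and $V$ are Haar unitary and $\Sigma$ lists the singular values in random order. Let $\Sigma^{(j)}$ be the $j$-fold cyclic shift of the diagonal. It has the same law as $\Sigma$, and the product of $K$ consecutive shifts is $(\det\Sigma)I$.

\smallskip\noindent\emph{Coarse matching.}
For a single channel matrix $H_i[t]$, the squared Frobenius norm of the inverse is a sum of $K$ reciprocals of unit exponential variables. Hence $\|H_i[t]\|$ and $\|H_i[t]^{-1}\|$ each exceed $z$ with probability at most $K^2/z^2$. Put $\omega=\log P$. The helper marks the slots with a singular value outside $[1/\omega,\omega]$, and they are discarded. This costs a fraction $O(\omega^{-2})$ of the slots, and so $o(1)$ in rate. The remaining matrices are i.i.d.\ and invariant.

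Divide the hops into $2K$ stages of $m$ hops each. Partition the possible pairs $(U,\Sigma)$ into cells of diameter at most $\delta=e^{-\sqrt{\log P}}$. Naming a cell takes $o(\log P)$ nats. Within a stage, match hop $j$ to hop $j+1$, using as labels the cells of $(U_j,\Sigma_j^{(1)})$ and $(V_{j+1},\Sigma_{j+1})$. This produces i.i.d.\ paths of slots. Let $H_1,\dots,H_m$ now denote the matrices on one path. For $j\le m$,
\[
\big\|H_j\cdots H_1-U_j\Sigma_1^{(j-1)}\cdots\Sigma_1^{(0)}V_1^\dagger\big\|\le\delta\,\omega^{O(1)}=o(\omega^{-m}).
\]
The singular values of both products are at least $\omega^{-m}$, and complete cycles of shifts are scalar. So for large $P$,
\begin{equation}\label{eq:cond}
\kappa(H_j\cdots H_1)\le2\kappa(H_1)^K,\qquad\|H_j^{-1}\|\le2\|H_1^{-1}\| .
\end{equation}
The factors $V_1$ and $U_m$ play no part in the matching. The stage matrix $H_m\cdots H_1$ is therefore invariant.

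\smallskip\noindent\emph{Fine matching.}
Decompose the matrix of each path in stage $r$ afresh, as $M_r=U_r\Sigma_rV_r^\dagger$. Label it by the cell of diameter at most $1/P$ that contains $(U_r,\Sigma_r^{(1-r)},V_r)$ for odd $r$, or $(V_r,\Sigma_r^{(1-r)},U_r)$ for even $r$. These labels have the same law in all stages. The triples range over a set of real dimension $2K^2+K$, with singular values at most $\omega^m$. A label thus takes $(2K^2+K+o(1))\log P$ nats, and one is needed for every $m$ hops.

Match the $2K$ stages by these labels. Let $(U,\Sigma,V)$ be a fixed representative of the common cell. Up to errors of norm $\omega^{O(1)}/P$, the matrix $M_r$ is $U\Sigma^{(r-1)}V^\dagger$ for odd $r$ and $V\Sigma^{(r-1)}U^\dagger$ for even $r$. Number the matrices on a complete path $H_1,\dots,H_L$, and put $\Pi_j=H_j\cdots H_1$ and $\Pi_0=I$. Then
\begin{equation}\label{eq:neutral}
\Pi_L=\mu(I+E),\qquad\mu=(\det\Sigma)^2,\qquad\|E\|\le\omega^{O(1)}/P\le P^{-1/2},
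\end{equation}
and $\mu$ is known to all nodes.

\smallskip\noindent\emph{Relaying.}
For each path, the helper also announces the powers of two $\nu_j$ with $\|\Pi_j\|\le\nu_j<2\|\Pi_j\|$. It further announces the least power of two $\Gamma\ge1$ such that $\Gamma\ge2\kappa(\Pi_{j-1})\|H_j^{-1}\|$ for all $j\le L$. This takes $o(\log P)$ nats. We have $\Gamma\le\omega^{O(1)}$. Moreover, \eqref{eq:cond} and the submultiplicativity of $\kappa$ bound $\Gamma$ in terms of the first matrices of the $2K$ stages alone. The tail bounds above then give $\EE\log\Gamma\le c$, with $c$ independent of $m$.

Along each path, layer $j$ forms $X_j=(\nu_{j-1}/\nu_j)Y_j$. Thus
\[
X_j=\frac{\Pi_j}{\nu_j}X_0+\sum_{i=1}^j\frac{\nu_{i-1}}{\nu_j}\Pi_j\Pi_i^{-1}Z_i .
\]
The coefficient of $X_0$ has norm at most $1$. The coefficient of $Z_i$ has norm at most $\nu_{i-1}\|\Pi_i^{-1}\|\le\Gamma$. The senders use independent $\CN(0,P/(4K))$ random codebooks, in which the rare codewords of power above $P/(2K)$ are replaced by zero. Each relay then has power at most $P/2+\omega^{O(1)}\le P$.

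By \eqref{eq:neutral}, $\nu_L/\mu\le4$. Given the announced data, coordinate $k$ of $(\nu_L/\mu)X_L$ therefore estimates coordinate $k$ of $X_0$ with mean squared error at most $1+16L\Gamma^2\le17L\Gamma^2$. The paths are i.i.d. Treating the other codewords as noise, receiver $k$ can decode at any rate per path below
\[
\EE\log\frac{P}{68KL\Gamma^2}\ge\log\frac Pm-c .
\]
This proves the lemma.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sep}}\label{sec:proof}

For each $P$, take a sequence of codes with $n\to\infty$, vanishing error probability and sum-rate at least $C_{sum}-1$. By Fano's inequality, $R_0\ge C_{sum}-2$ for large $n$, so $\Delta\le\Gap+c$. By \eqref{eq:KO}, $\Delta$ is bounded as $P\to\infty$. Lemma~\ref{lem:sum} now gives the lower bounds on $\Gap$ in both theorems.

In view of \eqref{eq:KO}, it remains to show that $\Gap\le K\log(1+1/\beta)+c$ when $\beta>0$. Take $m=\lceil3K^2/\beta\rceil$ and $L=2Km$. Since $2K^2+K<3K^2$, the helper rate in Lemma~\ref{lem:ach} is below $B$ for large $P$. Apply that lemma to consecutive groups of $L$ hops, decoding and re-encoding after each group.

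Fewer than $L$ hops remain before the destination. If there are any, use \eqref{eq:KO} on them. By symmetry and time sharing, its sum-rate can be divided equally among the $K$ senders. The end-to-end sum-rate is thus at least $K\log(P/L)-c$. As $L\le6K^3(1+1/\beta)$, the proof is complete.\hfill$\square$

\paragraph*{Remark} The converse uses no property of the relays beyond the power constraint and the fact that $X_i$ is a function of $(Y_i,T)$. Both theorems therefore remain true if the sources cooperate and each layer of relays is replaced by one $K$-antenna node.

\section{Concluding Remarks}

We have found the high-SNR gap of the layered Rayleigh network with $K\ge2$, to within a constant depending on $K$, for every depth and every description rate $(\beta+o(1))\log P$. Coarse quantization with no channel knowledge at the relays is optimal in this sense as long as the helper spends at most $\log P$ nats per channel use on the entire network. Beyond that point, the gap falls by $K$ times the logarithm of the budget, until it reaches a constant.

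Our results fix $D$ and $\beta$ before letting $P$ grow, and we have not optimized $c_K$. The converse also covers helpers that observe the fading causally, but the matching scheme uses advance knowledge of it. We do not know whether a causal helper attains the same trade-off, or whether the coefficient in Theorem~\ref{thm:sep} is sharp for $\beta>0$.

\end{document}
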